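# On the Optimal Rate of Frozen-Derivative Methods for Nonlinear Equations in Hilbert Spaces When the Reference Operator Is Unknown

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Recent convergence theorems for $k$-step Newton-type methods compare $G'$ with an invertible operator $E$ which the method never sees. We determine the best linear rate that such a hypothesis allows in Hilbert spaces. Suppose that $\|E^{-1}(G'(z)-E)\|$ is at most $c<1$ everywhere and at most $a\le c$ at the initial point. We construct a method which uses one derivative and $n$ values of $G$ and has relative error at most $C\rho^n$, where $\rho=\rho(a,c)<1$ is an explicit elliptic modulus and $C$ does not depend on $n$. In sufficiently high dimension, no deterministic method with $n$ values and any fixed number of derivatives guarantees a factor below $\rho^n$. For $a=c$ and infinite dimension, $n$ values guarantee a uniform error reduction up to the threshold $c=1-(\pi^4/8+o(1))/\log^2 n$ and not beyond. If derivatives may be evaluated at random points, the expected cost becomes polynomial in $1/(1-c)$.

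*Key words and phrases.* nonlinear systems; frozen derivative; majorant conditions; lower bounds; elliptic functions.

## 1. INTRODUCTION

Let $G:D\subset B_0\to B$ be a continuously Fréchet differentiable operator between real Banach spaces, with $D$ open and convex. We wish to approximate a solution $x^*$ of

$$G(x)=0. \tag{1}$$

Derivatives are usually expensive, so many methods reuse them over several substeps. Argyros, Shakhno, Shunkin, Regmi and Argyros [1] study the following scheme of Behl *et al.* [2]. For $k\ge3$, one iteration takes $x$ to $y^{(k)}$, where

$$
\begin{aligned}
y^{(1)}&=x-G'(x)^{-1}G(x),\qquad y^{(2)}=x-2T^{-1}G(x),\\
y^{(j)}&=y^{(j-1)}-L^{-1}TG'(x)^{-1}G(y^{(j-1)}),\qquad j=3,\dots,k,
\end{aligned}\tag{2}
$$

with $T=G'(x)+G'(y^{(1)})$ and $L=3G'(y^{(1)})-G'(x)$. It uses $k-1$ values of $G$. (In [1], $L$ is displayed with $y^{(2)}$ and analyzed with $y^{(1)}$. Our statements cover both versions.)

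The analysis in [1] bounds $\|E^{-1}(G'(z)-E)\|$ by $\phi_0(\|z-x^*\|)$ in the local case and by $\psi_0(\|z-x_0\|)$ in the semi-local case. Further majorants $\phi,\psi$ bound the modulus of continuity of $E^{-1}G'$. The number of substeps is arbitrary. So is the invertible operator $E$, which does not occur in the method and may be the unknown $G'(x^*)$.

We ask what any method can achieve under a hypothesis of this kind. We keep two numbers from the majorant, namely bounds

$$\|E^{-1}(G'(x_0)-E)\|\le a,\qquad \|E^{-1}(G'(z)-E)\|\le c \tag{3}$$

at the initial point and on the whole region. Throughout, $0\le a\le c$ and $0<c<1$.

Under (3), $G$ is near $E$ in the sense of Campanato [4]. If $E$ were known, the Picard iteration $x\mapsto x-E^{-1}G(x)$ would converge with rate $c$. Without $E$, the usual estimate for the chord method gives the rate $(a+c)/(1-a)$, which for $a=c$ is below one only if $c<1/3$. For $a=c>1/4$, method (2) can amplify the error exponentially in $k$ (Example 1).

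The best possible rate is an elliptic modulus. For a modulus $\mu$, let $\mu'=\sqrt{1-\mu^2}$ and let $K(\mu)$ be the complete elliptic integral of the first kind. Put

$$m=\sqrt{\frac{c^2-a^2}{1-a^2}},\qquad b=\int_0^{\arccos a}\frac{dt}{\sqrt{1-m'^2\sin^2t}},$$

and define $\rho=\rho(a,c)\in(0,1)$ and $C=C(a,c)$ by

$$\frac{K(\rho')}{K(\rho)}=\frac{b}{K(m)},\qquad C=\frac{\rho}{c}\sqrt{\frac{1-c^2}{1-\rho^2}}. \tag{4}$$

The ratio $K(\rho')/K(\rho)$ decreases from $\infty$ to $0$, so $\rho$ is well defined. If $a=0$, then $\rho=c$ and $C=1$. If $a=c$, then $m=0$ and $b=\operatorname{arcosh}(1/c)$.

We prove the following results when $B_0$ is a Hilbert space.

- An explicit averaging of chord steps, with the single derivative $G'(x_0)$, satisfies $\|x_n-x^*\|\le C\rho^n\|x_0-x^*\|$ for every $c<1$, provided that (3) holds on a specified ball (Theorems 1 and 2).
- In dimension at least $3n+J+3$, no deterministic method with $n$ values and $J$ derivatives guarantees a factor below $\rho^n$. This remains true for $E=G'(x^*)$ and any prescribed Lipschitz constant of $E^{-1}G'$, if the initial point may be far from $x^*$ (Theorem 3).
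- For $a=c$ and infinite dimension, let $c_n$ be the supremum of the $c$ for which a deterministic method with $n$ values and a fixed number of derivatives guarantees a factor below one. Then $1-c_n\sim\pi^4/(8\log^2n)$ (Theorem 4).
- If (3) holds on the whole space, a randomized method has expected cost polynomial in $1/(1-c)$, in every dimension (Theorem 5).

The closest earlier result is due to Jang and Ryu [9]. They proved that derivatives do not improve the Picard factor $c^n$ for contractions. This corresponds to $a=0$, where $E=G'(x_0)$ is known.

For linear equations, optimal rates are classically described by conformal maps [6], and lower bounds follow from Nemirovsky's rotation argument [13]; see [5] for a recent use of conformal moduli in this area. We use both tools. Spectral arguments give no upper bound for a nonlinear operator far from its zero, and Theorem 1 shows that the conformal rate is nevertheless attained under (3). Its proof is a small-gain argument in the spirit of [11, 15], combined with the difference-quotient estimate familiar from de Branges–Rovnyak spaces [3].

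The device of hiding derivatives by local modifications appears in nonsmooth optimization [10], and our randomized method adapts the descent procedure of Zhang *et al.* [17]. To our knowledge, the optimal rate for $a>0$ and the threshold $c_n$ have not been determined before.

Section 2 contains the convergence theorems and the lower bounds. Section 3 gives examples, and Section 4 concludes.

## 2. CONVERGENCE ANALYSIS

From now on, $B_0$ is a real Hilbert space. Open and closed balls are denoted by $U(x,s)$ and $U[x,s]$.

### 2.1. Local

The method is built from a conformal map onto the bounded convex domain

$$\Lambda(a,c)=\{u\in\mathbb C:\ c|u|+a|1-u|<1\}.$$

Its boundary is a Cartesian oval. The link between these curves and elliptic functions is classical [7]. We include the argument, using standard facts from [16, Chapter XXII].

**Lemma 1.** *There is a conformal map $\Phi$ of the disc $|z|<1/\rho$ onto $\Lambda(a,c)$ with real Taylor coefficients, $\Phi(0)=0$ and $\Phi(1)=1$. It extends to a homeomorphism of the closures. With $\lambda=K(m)/K(\rho)$, it is given by*

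$$\Phi(\operatorname{sn}^2(t,\rho))=\operatorname{sn}^2(\lambda t,m). \tag{5}$$

*Proof.* By definition, $\operatorname{cn}(b,m')=a$, $\operatorname{dn}(b,m')=c$ and $b\le K(m')$, where $K(1)=\infty$. Let $u=\operatorname{sn}^2(t,m)$ and $s=2|\operatorname{Im}t|<b$. Apply the addition formula

$$\operatorname{cn}(t-v)=\operatorname{cn}t\operatorname{cn}v+\operatorname{sn}t\operatorname{sn}v\operatorname{dn}(t-v)$$

with $v=\bar t$. Jacobi's imaginary transformation gives

$$\operatorname{dn}(s,m')\,|u|+\operatorname{cn}(s,m')\,|1-u|=1.$$

By continuity this also holds for $s=b$. Both coefficients decrease strictly on $[0,b]$. Hence the strip $|\operatorname{Im}t|<b/2$ is mapped into $\Lambda(a,c)$, and its boundary is mapped outside $\Lambda(a,c)$.

The closed strip is compact modulo the period $2K(m)$. So the image of the open strip is both open and relatively closed in $\Lambda(a,c)$, and therefore equals $\Lambda(a,c)$. The function $\operatorname{sn}^2$ is even and of order two, with periods $2K(m)$ and $2iK(m')$; for $m=0$ it is $\sin^2$. Thus two points $t,\tilde t$ of the open strip have the same image exactly when $\tilde t\in\pm t+2K(m)\mathbb Z$.

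The same statement for the pair $(0,\rho)$ shows that $\operatorname{sn}^2(\cdot,\rho)$ maps the strip $|\operatorname{Im}t|<K(\rho')/2$ onto the disc $|z|<1/\rho$. By (4), multiplication by $\lambda$ carries this strip and its identifications onto the former ones. So (5) defines a continuous bijection. It is holomorphic away from the branch values $0$ and $1$, and hence everywhere.

The map commutes with conjugation. The choices $t=0$ and $t=K(\rho)$ give the two stated values. The extension to the closures follows from Carathéodory's theorem. $\square$

Write $\Phi(z)=\sum_{j\ge1}u_jz^j$. The method is defined for $n=0,1,2,\dots$ by

$$w_n=x_n-G'(x_0)^{-1}G(x_n),\qquad x_{n+1}=x_0+\sum_{j=0}^{n}u_{n+1-j}\,(w_j-x_0). \tag{6}$$

It has the form of a mean value iteration [12] for the chord map. Computing $x_n$ requires $n$ values of $G$, one derivative, and the numbers $a,c$.

*Remark 1.* By (5), we have $z(1-z)(1-\rho^2z)\Phi'^2=\lambda^2\Phi(1-\Phi)(1-m^2\Phi)$. Differentiation gives a recursion for the weights: $u_0=0$, $u_1=\lambda^2$ and, for $j\ge1$,

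$$
\begin{aligned}
(j+1)(2j+1)u_{j+1}={}&2\big[(1+\rho^2)j^2-\lambda^2(1+m^2)\big]u_j\\
&-\rho^2(j-1)(2j-1)u_{j-1}+3\lambda^2m^2\sum_{i=1}^{j-1}u_iu_{j-i}.
\end{aligned}
$$

The Schwarz lemma applied to $c\Phi$ gives $c\le\rho$, so $C\ge1$.

Suppose

- $(H_1)$ There are a solution $x^*\in D$, a point $x_0\in D$ and an invertible $E\in\mathcal L(B_0,B)$ with $\|E^{-1}(G'(x_0)-E)\|\le a$.
- $(H_2)$ The ball $U[x^*,C\|x_0-x^*\|]$ lies in $D$, and $\|E^{-1}(G'(z)-E)\|\le c$ on it.

**Theorem 1.** *Under $(H_1)$ and $(H_2)$, method (6) is well defined, and*

$$\|x_n-x^*\|\le C\rho^n\|x_0-x^*\|,\qquad n=0,1,2,\dots \tag{7}$$

*Proof.* Put $Q=E^{-1}G'(x_0)-I$. Since $\|Q\|\le a<1$, the operator $G'(x_0)$ is invertible. Estimate (7) holds for $n=0$. Let $n\ge1$ and suppose that it holds for all smaller indices. Then $x_0,\dots,x_{n-1}$ lie in the ball of $(H_2)$, and $x_n$ is defined.

Put $e_j=x_j-x^*$ for $j\le n$. For $j<n$, put

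$$\delta_j=w_j-x^*,\qquad r_j=E^{-1}G(x_j)-e_j.$$

The mean value inequality and (6) give

$$\|r_j\|\le c\|e_j\|,\qquad (I+Q)\delta_j=Qe_j-r_j. \tag{8}$$

Let $e(z),\delta(z),r(z)$ be the polynomials with these coefficients, taking values in the complexification of $B_0$. By (6),

$$e\equiv\Phi\,\delta+\frac{1-\Phi}{1-z}\,e_0\pmod{z^{n+1}}.$$

Apply $I+Q$, and use (8) and $\Phi(0)=0$. We get

$$\big(I+(1-\Phi)Q\big)e\equiv\frac{1-\Phi}{1-z}(I+Q)e_0-\Phi\,r\pmod{z^{n+1}}. \tag{9}$$

On the closed disc $|z|\le1/\rho$ we have $c|\Phi|+a|1-\Phi|\le1$. This implies $a|1-\Phi|<1$, also where $\Phi=0$. Hence

$$S(z)=\Phi(z)\big(I+(1-\Phi(z))Q\big)^{-1}$$

is holomorphic in the disc and continuous on its closure, and

$$\|S(z)\|\le\frac{|\Phi(z)|}{1-a|1-\Phi(z)|}\le\frac1c,\qquad S(1)=I. \tag{10}$$

Since $S(1)=I$, the function

$$f(z)=\frac{I-S(z)}{1-z}\,e_0-S(z)r(z)$$

is also holomorphic in the disc and continuous on its closure. Moreover,

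$$I-S=(1-\Phi)\big(I+(1-\Phi)Q\big)^{-1}(I+Q),$$

so (9) says that the first $n+1$ Taylor coefficients of $f$ are $e_0,\dots,e_n$.

On the circle $|z|=1/\rho>1$ we have $(z-1)^{-1}=\sum_{j\ge1}z^{-j}$. There the definition of $f$ reads

$$f(z)+\sum_{j\ge1}z^{-j}e_0=S(z)\Big(\sum_{j\ge1}z^{-j}e_0-r(z)\Big).$$

Take mean squares over this circle. Parseval's identity and (10) give

$$\sum_{j=0}^{n}\frac{\|e_j\|^2}{\rho^{2j}}+\frac{\rho^2\|e_0\|^2}{1-\rho^2}\le\frac1{c^2}\left(\frac{\rho^2\|e_0\|^2}{1-\rho^2}+\sum_{j=0}^{n-1}\frac{\|r_j\|^2}{\rho^{2j}}\right).$$

After inserting $\|r_j\|\le c\|e_j\|$, the terms with $j<n$ cancel. What remains is

$$\frac{\|e_n\|^2}{\rho^{2n}}\le\Big(\frac1{c^2}-1\Big)\frac{\rho^2}{1-\rho^2}\|e_0\|^2=C^2\|e_0\|^2.$$

This completes the induction. $\square$

### 2.2. Semi-local

Suppose

- $(C_1)$ There are $x_0\in D$ and an invertible $E\in\mathcal L(B_0,B)$ with $\|E^{-1}(G'(x_0)-E)\|\le a$. Put $s=\frac{1+a}{1-c}\|G'(x_0)^{-1}G(x_0)\|$.
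- $(C_2)$ The ball $U[x_0,(1+C)s]$ lies in $D$, and $\|E^{-1}(G'(z)-E)\|\le c$ on it.

**Theorem 2.** *Under $(C_1)$ and $(C_2)$, equation (1) has exactly one solution $x^*$ in the ball of $(C_2)$. The iterates (6) stay in this ball, and $\|x_n-x^*\|\le Cs\rho^n$.*

*Proof.* The map $x\mapsto x-E^{-1}G(x)$ is a $c$-contraction on the ball, so it has at most one fixed point there. It moves $x_0$ by at most $(1-c)s$. Hence it maps $U[x_0,s]$ into itself and has a fixed point $x^*\in U[x_0,s]$. Now $(H_1)$ and $(H_2)$ hold, and Theorem 1 applies. $\square$

### 2.3. Lower bounds

Let $D=B=B_0$ and fix $x_0$. Denote by $\mathcal G(a,c)$ the class of $C^1$ operators which satisfy (3), for all $z$, with some invertible $E$. Each of them has exactly one zero.

A *deterministic $(n,J)$-method* knows $x_0,a,c$. It evaluates $G$ at no more than $n$ points and $G'$ at no more than $J$ points, in any order, and returns a point $\hat x$. Every evaluation point, and the output, may be an arbitrary function of the earlier answers. Thus inverses, adjoints and inner products are all free. One iteration of (2) is such a method, with $n=k-1$.

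For $n\ge1$, let $\mathcal P_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. Define

$$\Omega(a,c)=\Big\{\frac{1+\beta}{1+\alpha}:\ |\alpha|\le a,\ |\beta|\le c\Big\}\subset\mathbb C,\qquad \tau_n(a,c)=\min_{p\in\mathcal P_n}\max_{\Omega(a,c)}|p|.$$

The equation $g=(1+\beta)/(1+\alpha)$ means $g-1=\beta-\alpha g$. Hence

$$\Omega(a,c)=\{g:\ |g-1|\le c+a|g|\}, \tag{11}$$

which is the scalar form of a perturbation condition going back to Hilding [8]. Note that $0\notin\Omega(a,c)$.

**Lemma 2.**

(i) *$\tau_n(a,c)\ge\rho(a,c)^n$.*

(ii) *$\tau_n(\theta a,\theta c)\to\tau_n(a,c)$ as $\theta\uparrow1$.*

(iii) *There are $l\le n+1$ points $g_i\in\Omega(a,c)$ and weights $\nu_i>0$ with sum one such that $\sum_i\nu_i|p(g_i)|^2\ge\tau_n(a,c)^2$ for all $p\in\mathcal P_n$.*

*Proof.* (i) Let $p\in\mathcal P_n$. The only zero of $\Phi$ is a simple zero at the origin. So $(\rho z)^np(1-1/\Phi(z))$ is holomorphic for $|z|<1/\rho$ and continuous up to the boundary. It equals $\rho^n$ at $z=1$. On the boundary, $c|\Phi|+a|1-\Phi|=1$, and therefore $1-1/\Phi\in\Omega(a,c)$ by (11). The maximum principle gives the claim.

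(ii) The quantity $\tau_n(\theta a,\theta c)$ is nondecreasing in $\theta$ and is at most $\tau_n(a,c)\le1$. For $\theta\ge1/2$, its minimizers are bounded by one on the disc $|g-1|\le c/2$. So they converge along some sequence $\theta\uparrow1$ to a polynomial $p\in\mathcal P_n$. Each point $(1+\beta)/(1+\alpha)$ of $\Omega(a,c)$ is the limit of the points $(1+\theta\beta)/(1+\theta\alpha)\in\Omega(\theta a,\theta c)$. Hence $|p|\le\lim\tau_n(\theta a,\theta c)$ on $\Omega(a,c)$.

(iii) This is the standard characterization of best approximation [14]. Let $p_*$ be a minimizer, and let $\Sigma\subset\Omega(a,c)$ be the set where $|p_*|=\tau_n$. Consider the vectors

$$\big(\operatorname{Re}(\overline{p_*(g)}\,g^j)\big)_{j=1}^n\in\mathbb R^n,\qquad g\in\Sigma.$$

Their convex hull contains the origin. Otherwise, separation gives a real combination $q$ of $g,\dots,g^n$ with $\operatorname{Re}(\overline{p_*}q)>0$ on $\Sigma$, and $p_*-tq$ has a smaller maximum for small $t>0$.

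By Carathéodory's theorem, the origin is a convex combination of at most $n+1$ of these vectors. Let $g_i$ and $\nu_i$ be the corresponding points and weights. For the real inner product $\operatorname{Re}\sum\nu_if(g_i)\overline{h(g_i)}$, the polynomial $p_*$ has norm $\tau_n$ and is orthogonal to $p-p_*$ for every $p\in\mathcal P_n$. The claim follows. $\square$

The next lemma changes a derivative near one point. Given $\sigma>0$, fix a smooth $\chi:[0,\infty)\to[0,1]$ and $\omega\in(0,1)$ such that

$$\chi=1\text{ on }[0,\omega],\qquad\chi=0\text{ on }[1,\infty),\qquad|t\chi'(t)|\le\sigma.$$

A smooth step function of a small multiple of $\log(1/t)$ has these properties.

**Lemma 3.** *Let $N:B_0\to B_0$ be smooth with $\|N'\|\le s\le1$. Let $H$ be a linear operator with $\|H\|\le s$, and let $p\in B_0$, $\delta>0$. Define*

$$\tilde N(x)=N(x)+\chi(\|x-p\|/\delta)\,\big(N(p)+H(x-p)-N(x)\big).$$

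*Then $\tilde N$ is smooth, equals $N$ outside $U(p,\delta)$, and equals $N(p)+H(x-p)$ on $U(p,\omega\delta)$. Moreover, $\|\tilde N'\|\le s+2\sigma$ and $\|\tilde N''\|\le\sup\|N''\|+\Gamma_\chi/\delta$, where $\Gamma_\chi$ depends only on $\chi$.*

*Proof.* Let $\zeta(x)$ be the cutoff factor and $\Delta(x)$ the expression that it multiplies. Then $\|\Delta(x)\|\le2\|x-p\|$ and $\|\Delta'\|\le2$. We have

$$\tilde N'=(1-\zeta)N'+\zeta H+\Delta\otimes\zeta',$$

and the last term has norm at most $2\sigma$. The second derivative is $(1-\zeta)N''$ plus terms of total norm at most $4\|\zeta'\|+2\delta\|\zeta''\|$. The derivatives $\zeta'$ and $\zeta''$ are supported where $\omega\delta\le\|x-p\|\le\delta$. They are $O(\delta^{-1})$ and $O(\delta^{-2})$, with constants depending only on $\chi$. The remaining assertions are immediate. $\square$

**Theorem 3.** *Let $n\ge1$, $J\ge0$, $\varepsilon>0$, $\ell>0$ and $\dim B_0\ge3n+J+3$. There is $R>0$ with the following property. For every deterministic $(n,J)$-method there is a $C^\infty$ operator $G$ which satisfies (3) on $B_0$ with $E=G'(x^*)$, and for which $\|E^{-1}G''\|\le\ell$, $\|x_0-x^*\|=R$ and*

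$$\|\hat x-x^*\|\ge(\tau_n(a,c)-\varepsilon)R\ge(\rho^n-\varepsilon)R.$$

*Proof.* Take $x_0=0$. We first construct an example with $\|x^*\|=1$ and $\|E^{-1}G''\|\le\Gamma$, where $\Gamma>0$ does not depend on the method. We may assume that the method uses its whole budget. Denote its evaluation points, in order, by $p_1,\dots,p_r$, where $r=n+J$, and put $p_0=0$.

*Step 1: an affine operator.* By Lemma 2, choose $\theta\in(0,1)$ such that $\tau:=\tau_n(\theta a,\theta c)\ge\tau_n(a,c)-\varepsilon$. Note that $\tau>0$. Take points $g_i=(1+\beta_i)/(1+\alpha_i)$ and weights $\nu_i$ from Lemma 2(iii) for the pair $(\theta a,\theta c)$.

Let $Z=\mathbb C^l$, regarded as a real Hilbert space with inner product $\operatorname{Re}\sum\nu_if_i\bar h_i$. Its dimension is at most $2n+2$. Products in $Z$ are taken componentwise, $\mathbf 1=(1,\dots,1)$, and $g=(g_i)$. Then

$$\|\mathbf 1\|=1,\qquad\|p(g)\|\ge\tau\quad\text{for all }p\in\mathcal P_n. \tag{12}$$

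The vectors $g,\dots,g^n$ are linearly independent over $\mathbb R$. Indeed, dividing a linear relation by its lowest term would contradict (12). Let $f_1,\dots,f_n$ be their Gram–Schmidt orthonormalization.

For a linear isometry $V:Z\to B_0$, to be chosen in Step 3, define

$$G_{-1}(x)=x+V\big((g-\mathbf 1)V^*x+g\big),\qquad x^*=-V\mathbf 1.$$

Then $G_{-1}(x^*)=0$ and $\|x^*\|=1$. Let $\alpha,\beta$ act on $Z$ by multiplication, and put $Q=V\alpha V^*$ and $E=(I+Q)^{-1}$. Since $(1+\alpha_i)g_i=1+\beta_i$, we can write

$$E^{-1}G_{-1}(x)=x+N_{-1}(x),\qquad N_{-1}'=V\beta V^*.$$

Thus $\|Q\|\le\theta a\le\theta c$ and $\|N_{-1}'\|\le\theta c$.

*Step 2: modification near the evaluation points.* Put

$$\sigma=\frac{(1-\theta)c}{2(r+2)},\qquad\delta_i=\frac\tau2\Big(\frac\omega4\Big)^i.$$

For $i=0,\dots,r$, obtain $N_i$ from $N_{i-1}$ by Lemma 3 with $p=p_i$, $\delta=\delta_i$ and $H=Q$. The operators $G_i(x)=E(x+N_i(x))$ then satisfy

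$$G_i(x)=G_{i-1}(x)+\chi(\|x-p_i\|/\delta_i)\big(G_{i-1}(p_i)+x-p_i-G_{i-1}(x)\big). \tag{13}$$

We claim that for each $j$,

$$G_r(x)=G_{j-1}(p_j)+x-p_j\quad\text{near }p_j. \tag{14}$$

This formula holds for $G_j$ on $U(p_j,\omega\delta_j)$. Suppose that it holds for $G_{i-1}$ on $U(p_j,s)$, where $i>j$. If $U(p_i,\delta_i)\subset U(p_j,s)$, then (13) changes nothing. Otherwise $U(p_i,\delta_i)$ misses $U(p_j,s-2\delta_i)$. In both cases the formula holds for $G_i$ on $U(p_j,s-2\delta_i)$. Since $2\sum_{i>j}\delta_i\le\frac23\omega\delta_j$, claim (14) follows.

By (13), the vector $G_{j-1}(p_j)$ is determined by the points $p_0,\dots,p_j$ and the values of $G_{-1}$ at these points.

*Step 3: choice of $V$.* We run the method and choose the vectors $v_t=Vf_t$ one at a time. Every request for a derivative is answered by $I$.

Suppose that the $t$-th value is requested at $p_j$. Choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to $p_0,\dots,p_j$. All later images of basis vectors will also be orthogonal to these points. Hence

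$$V^*p_i=\sum_{s<t}\langle p_i,v_s\rangle f_s,\qquad i\le j.$$

It follows that $(g-\mathbf 1)V^*p_i+g$ is a known element of $\operatorname{span}(f_1,\dots,f_t)$. So the values $G_{-1}(p_i)$, $i\le j$, are already determined, and we answer with $G_{j-1}(p_j)$.

When the method has returned $\hat x$, complete $f_1,\dots,f_n$ to an orthonormal basis of $Z$. This takes at most $n+2$ further vectors. Map them to orthonormal vectors which are orthogonal to $v_1,\dots,v_n$, $p_1,\dots,p_r$ and $\hat x$. The dimension assumption makes this possible.

By (14), all the answers given are those of $G_r$. For $z\in\{p_0,\dots,p_r,\hat x\}$ we have $V^*z\in\operatorname{span}(g,\dots,g^n)$. Therefore (12) gives

$$\|z-x^*\|\ge\|V^*z+\mathbf 1\|\ge\tau. \tag{15}$$

*Step 4: conclusion.* By (15), the ball $U(x^*,\tau/2)$ misses all the balls $U(p_i,\delta_i)$. Apply Lemma 3 once more to $N_r$, with $p=x^*$, $\delta=\tau/2$ and $H=0$. Call the result $N$, and put $G(x)=E(x+N(x))$. This operator gives the same answers as $G_r$, and

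$$G(x^*)=0,\qquad G'(x^*)=E,\qquad N'(0)=Q,\qquad\|N'\|\le\theta c+2\sigma(r+2)=c.$$

So (3) holds, and $\|\hat x-x^*\|\ge\tau$. By Lemma 3, $\|N''\|$ is bounded by a constant $\Gamma$ which depends only on $n,J,a,c,\theta$.

Finally, put $R=\Gamma/\ell$. Running the given method on $x\mapsto RG(x/R)$ and dividing its output by $R$ defines an $(n,J)$-method for $G$. Construct $G$ for this latter method. Then $RG(x/R)$ has all the required properties. $\square$

*Remark 2.* The operators in Theorem 3 satisfy the majorant inequalities of [1] with the continuous functions

$$\phi_0(t)=\min\{c,\ell t\},\qquad\psi_0(t)=\min\{c,a+\ell t\},\qquad\phi(t)=\psi(t)=\min\{2c,\ell t\}.$$

They are affine near every evaluation point, so higher derivatives would not help either. The distance $R$ depends on the budget. It cannot be taken arbitrarily small, since Newton's method converges quadratically near $x^*$.

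Now let $B_0$ be infinite-dimensional. Define $d_n(a,c)$ as the infimum of the numbers $d$ for which some deterministic $(n,J)$-method, with some finite $J$, satisfies $\|\hat x-x^*\|\le d\|x_0-x^*\|$ on all of $\mathcal G(a,c)$. Theorems 1 and 3 give the main result.

**Corollary 1.** *In an infinite-dimensional Hilbert space, for every $n\ge1$,*

$$\rho^n\le\tau_n(a,c)\le d_n(a,c)\le C\rho^n.$$

The local theorem of [1] asserts that one iteration reduces the error by a factor below one. We next determine how large $c$ can be if such a factor is to hold uniformly on $\mathcal G(c,c)$.

**Theorem 4.** *Let $B_0$ be infinite-dimensional, $a=c$ and $b=\operatorname{arcosh}(1/c)$. Let $n(c)$ be the least $n$ with $d_n(c,c)<1$. As $c\uparrow1$,*

$$1-\rho\sim8e^{-\pi^2/(2b)},\qquad\log n(c)=\frac{\pi^2}{2b}+O\Big(\log\frac1b\Big). \tag{16}$$

*Consequently, $c_n=\sup\{c:\ d_n(c,c)<1\}$ satisfies*

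$$1-c_n\sim\frac{\pi^4}{8\log^2n}\qquad(n\to\infty).$$

*Proof.* Here (4) reads $\pi K(\rho)/K(\rho')=\pi^2/(2b)$, so $\rho\to1$. The expansions $K(\rho)=\log(4/\rho')+o(1)$ and $K(\rho')=\pi/2+O(\rho'^2)$ give $\rho'^2\sim16e^{-\pi^2/(2b)}$. This proves the first relation in (16). It also gives $\log C=O(1/b)$. By Corollary 1,

$$n(c)=O\big(b^{-1}e^{\pi^2/(2b)}\big).$$

For the converse, we parametrize $\Omega(c,c)$. By (11), this set misses $(-\infty,0]$. Every $g$ outside that ray equals $g(\xi)=\big(\frac{1+\xi}{1-\xi}\big)^2$ for a unique $\xi$ with $|\xi|<1$, and

$$\frac{|g-1|}{1+|g|}=\frac{2|\xi|}{1+|\xi|^2}.$$

Thus $\Omega(c,c)=\{g(\xi):|\xi|\le e^{-b}\}$.

Suppose that $d_n(c,c)<1$. By Corollary 1, some $p\in\mathcal P_n$ satisfies $|p|<1$ on $\Omega(c,c)$. The real polynomial $q=(1-p)/(1-p(1))$ has positive real part there, with $q(0)=0$ and $q(1)=1$. The Schwarz lemma in the variable $\xi$ gives

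$$\Big|\frac{q-1}{q+1}\Big|\le e^{-b^2}\quad\text{on }\Omega(\tilde c,\tilde c),\qquad\text{where }\tilde c=\frac1{\cosh(b+b^2)}.$$

This inequality is equivalent to $|1-\tanh(b^2)\,q|\le1/\cosh(b^2)$. Since $1-\tanh(b^2)\,q\in\mathcal P_n$, Lemma 2(i) yields

$$\rho(\tilde c,\tilde c)^n\le1/\cosh(b^2).$$

Now $\log\cosh(b^2)\sim b^4/2$ and $1/(b+b^2)=1/b+O(1)$. The first relation in (16), applied to $\tilde c$, shows that $n$ is at least a positive constant times $b^4e^{\pi^2/(2b)}$. This proves (16).

The function $n(c)$ is nondecreasing, so (16) gives $\operatorname{arcosh}(1/c_n)\sim\pi^2/(2\log n)$. The last assertion follows from $1-c\sim b^2/2$. $\square$

### 2.4. Derivatives at random points

The operator $T/2$ in (2) averages $G'$ over the two ends of a segment. If a random point of a segment is used instead, the exponential cost in (16) can be avoided.

Put $\kappa=(1+c)/(1-c)$, $\gamma=1/(8\kappa^4)$ and $F=G'(x_0)^{-1}G$. Given $x$ with $F(x)\ne0$, let

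$$v=\frac{F(x)}{\|F(x)\|},\qquad h=\frac{\|F(x)\|}{2\kappa^3},\qquad s_0=v.$$

For $i=0,1,\dots$, try the point $y=x-hs_i/\|s_i\|$. Accept it as the next iterate if

$$\langle v,F(x)-F(y)\rangle\ge h\|s_i\|/2. \tag{17}$$

Otherwise draw $\eta$ uniformly from $[0,1]$ and put

$$s_{i+1}=(1-\gamma)s_i+\gamma F'(x+\eta(y-x))^*v.$$

The method starts at $x_0$ and stops if it finds a zero of $F$.

**Theorem 5.** *Let $G\in\mathcal G(c,c)$ and $0<\varepsilon<1$. In every Hilbert space, this method reaches a point with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ after an expected number $O(\kappa^8\log(2\kappa)\log(2\kappa/\varepsilon))$ of evaluations of $G$ and $G'$. The implied constant is absolute.*

*Proof.* Let $Q=E^{-1}G'(x_0)-I$. The set $\mathcal A=\{(I+Q)^{-1}(I+H):\|H\|\le c\}$ is closed and convex. It contains $I$ and every $F'(z)$, and its elements satisfy $\|A\|,\|A^{-1}\|\le\kappa$. By convexity, $s_i=A_i^*v$ with $A_i\in\mathcal A$. Hence $\kappa^{-1}\le\|s_i\|\le\kappa$. Averaging $F'$ over a segment gives likewise

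$$\kappa^{-1}\|x-y\|\le\|F(x)-F(y)\|\le\kappa\|x-y\|. \tag{18}$$

If (17) holds, then

$$\|F(y)\|^2\le\|F(x)\|^2-\frac h\kappa\|F(x)\|+\kappa^2h^2=\Big(1-\frac1{4\kappa^4}\Big)\|F(x)\|^2.$$

By (18), $\lceil8\kappa^4\log(\kappa^2/\varepsilon)\rceil$ accepted steps suffice.

If (17) fails, then

$$\mathbb E_\eta\big\langle F'(x+\eta(y-x))^*v,\,s_i\big\rangle=\frac{\|s_i\|}h\langle v,F(x)-F(y)\rangle<\frac{\|s_i\|^2}2.$$

Therefore

$$\mathbb E_\eta\|s_{i+1}\|^2\le(1-\gamma)\|s_i\|^2+4\gamma^2\kappa^2\le(1-\gamma/2)\|s_i\|^2.$$

Since $\|s_0\|=1$ and $\|s_i\|\ge\kappa^{-1}$, the probability that the first $i$ trials all fail is at most $\min\{1,\kappa^2(1-\gamma/2)^i\}$. Summing over $i$, we find that an accepted step takes $O(\kappa^4\log(2\kappa))$ trials on average. Each trial uses one value and at most one derivative. $\square$

By Markov's inequality, a fixed budget of the same order succeeds with probability at least $1/2$.

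## 3. NUMERICAL RESULTS

**Example 1.** We test method (2) on $\mathcal G(c,c)$ with $B_0=\mathbb R$, $E=1$ and $x_0=1$. Let $0<s<\min\{c,1/2\}$, and consider the points

$$t_j=-s\Big(\frac{-2s}{1-2s}\Big)^{j-2},\qquad j=2,\dots,k.$$

Start from $N(x)=sx$ and apply Lemma 3 at the points $0$ and $-s$, with $H=-s$. Take $\sigma$ and the radii small. Then $G(x)=x+N(x)$ belongs to $\mathcal G(c,c)$ and equals $(1+s)x$ at $0$, $1$ and all $t_j$. Moreover, $G'(1)=1+s$ and $G'(0)=G'(-s)=1-s$.

We obtain $y^{(1)}=0$, $T=2$ and $y^{(2)}=-s$. Both versions of $L$ equal $2-4s$. Hence $y^{(j)}=t_j$, and

$$\frac{|y^{(k)}-x^*|}{|x_0-x^*|}=s\Big(\frac{2s}{1-2s}\Big)^{k-2}.$$

For $c>1/4$ we may take $s>1/4$, and then each additional substep increases the error. On the same class, method (6) with the same number of values has relative error at most $C\rho^{k-1}$.

**Example 2.** For $a=c$, the modulus $\rho$ has nome $q=e^{-2b}$. Thus

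$$\rho=4\sqrt q\,\left(\frac{1+q^2+q^6+\cdots}{1+2q+2q^4+\cdots}\right)^2.$$

Table 1 lists rounded values. The last two rows use the corresponding series for $\rho'$.

TABLE 1. Rates per value of $G$ for $a=c$

| $c$ (optimal rate, $E$ known) | Chord estimate $2c/(1-c)$ | $\rho$ (optimal rate, $E$ unknown) | $C$ |
|---|---|---|---|
| $1/4$ | $0.667$ | $0.477$ | $2.1$ |
| $1/3$ | $1$ | $0.613$ | $2.2$ |
| $1/2$ | $2$ | $0.828$ | $2.6$ |
| $0.9$ | $18$ | $1-2.1\times10^{-4}$ | $24$ |
| $0.99$ | $198$ | $1-6.5\times10^{-15}$ | $1.3\times10^{6}$ |

For $c=1/2$, the first weights in (6) are approximately $0.585$, $0.215$, $0.096$, $0.047$ and $0.025$. For $c=0.99$, Picard iteration with a known $E$ halves the error in $69$ steps. If $E$ is unknown and the space is infinite-dimensional, every deterministic $(n,J)$-method needs $n>10^{14}$ to give the same guarantee.

## 4. CONCLUSIONS

We determined the optimal deterministic rate under (3) in infinite-dimensional Hilbert spaces. It is the elliptic modulus (4). One frozen derivative attains it, and no fixed number of further derivatives improves it. For $a=c$ and large $k$, method (2) can fail to reduce the error once $c>1/4$, while the best method with the same number of values works up to $c=1-(\pi^4/8+o(1))/\log^2k$. Randomization makes the cost polynomial in $1/(1-c)$.

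The lower bounds apply to any theorem stated for all Banach spaces, whereas the upper bounds are proved only in Hilbert spaces. The lower bounds require high dimension and a distant initial point, so they do not limit the asymptotic order near a solution. We do not claim that the constant $C$ for $a>0$, or the exponent $8$ in Theorem 5, is best possible.
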